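# The Statistical and Computational Limits of MNL Bandits Under Convex Risk Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study MNL bandits whose objective is an arbitrary law-invariant convex risk measure, and determine how the optimal regret depends on the computation available. Consider $N$ products, capacity $K$, horizon $T$ and running time $Q$, where $Q$ is at least polynomial in $T$ and $\ln Q\lesssim K\le N/4$. For risk measures that are quasiconvex in the distribution, the minimax regret is of order $\sqrt{NT}+T/\ln^2Q$, up to a factor $\ln T$ on the first term. Thus the known $\tilde O(\sqrt{NT})$ guarantee for risk-aware MNL bandits cannot be attained in polynomial time. Without quasiconvexity, the minimax regret is of order $\min\{\sqrt{KNT},N^{1/3}T^{2/3}\}+T/\ln^2Q$, up to factors $\ln T$ and $\ln\ln Q$ respectively. The upper bounds rest on an efficient approximation scheme for assortment optimization under every such risk measure. For spectral risk measures, including CVaR, we obtain regret $O(\sqrt{NT}\ln T)$ in polynomial time.

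## Introduction

An online retailer can display only a few of its products to each visitor, and it learns what visitors like from what they buy. A retailer that cares about poor outcomes will score a display by a risk measure of its profit. The standard choices are the law-invariant *convex* risk measures and their *coherent* subclass. They include conditional value-at-risk (CVaR), entropy risk, expectiles and worst-case expectations over $f$-divergence balls. The practical question is whether such a retailer can learn a good display as well, and as cheaply, as a risk-neutral one.

Let $[N]=\{1,\dots,N\}$ be the products. At each time $t\le T$ the retailer serves an assortment $S_t\subseteq[N]$ with $|S_t|\le K$. It observes a choice $c_t\in S_t\cup\{0\}$, where $0$ means no purchase. In the multinomial logit (MNL) model,
$$\mathbb P(c_t=i)=\frac{v_i}{1+\sum_{j\in S_t}v_j},$$
where $v_0=1$ and the weights $v_1,\dots,v_N\in[0,1]$ are unknown.

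Xi, Tao and Zhou (2021) obtained regret $\tilde O(\sqrt{NT})$ for a class of risk criteria. Their result leaves two questions. First, it requires quasiconvexity in the distribution, which convex risk measures need not have. Second, their algorithms maximize the criterion over all feasible assortments, a step that their real-data experiment replaces by local search. We answer both questions with nearly matching upper and lower bounds.

## Problem Formulation

Product $i$ has a known profit $r_i\in(0,1]$, and $r_0=0$. For a weight vector $u$, write $u(S)=\sum_{i\in S}u_i$. The profit from serving $S$ has distribution function
$$F(S,u;x)=\frac{1+u(\{i\in S:r_i\le x\})}{1+u(S)},\qquad x\ge0 .$$
A risk criterion is a real function $U$ on the set $\mathcal D[0,1]$ of distributions on $[0,1]$, with larger values preferred. Let $S^*$ maximize $U(F(S,v))$ over $|S|\le K$. The regret is
$$\mathfrak R_T=T\,U(F(S^*,v))-\mathbb E\sum_{t=1}^TU(F(S_t,v)).$$

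We call $U$ a *convex risk measure* if, as a function of a bounded random profit $X$, it is law-invariant, monotone and concave, and satisfies $U(X+a)=U(X)+a$. This is the usual definition with the sign reversed. It is *coherent* if it is also positively homogeneous.

A policy accesses $U$ by evaluating it at finitely supported distributions of its choice. Each evaluation and each elementary operation on real numbers takes one step, and $Q$ bounds the total number of steps. Our lower bound in this model charges only for evaluations. Throughout, $T\ge N\ge2$, and $c,C$ are positive absolute constants that may change from line to line.

## Related Work and Our Contribution

For expected revenue, the best assortment can be computed in polynomial time (Rusmevichientong, Shen and Shmoys 2010). Agrawal et al. (2017, 2019) achieve regret $\tilde O(\sqrt{NT})$, and Saha and Gaillard (2024) treat larger weights. Chen and Wang (2018) prove a lower bound of $c\sqrt{NT}$ for $K\le N/4$ and $T\ge N$. Their weights lie in $[0,1]$ when $K\ge2$.

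Risk criteria for multi-armed bandits have been studied by Sani, Lazaric and Munos (2012), Cassel, Mannor and Zeevi (2018), Tatlı et al. (2025) and Chang (2026), among others. There the arms can simply be enumerated. The closest work to ours is Xi, Tao and Zhou (2021), which covers MNL bandits under bounded, quasiconvex and one-sided Lipschitz criteria. We know of no earlier approximation scheme or computational lower bound for assortment optimization under general convex risk measures.

**Our Contribution.**

1. We give a policy for every convex risk measure, with no quasiconvexity or smoothness requirement and with constants independent of the measure (Theorem 4).
2. We give an efficient approximation scheme for the static problem (Theorem 5). For quasiconvex criteria, its dependence $e^{O(1/\sqrt\epsilon)}$ on the additive error $\epsilon$ is optimal.
3. We show that $Q$ evaluations force regret $\Omega(T/\ln^2Q)$, even for coherent measures that meet all the assumptions of Xi, Tao and Zhou (Theorem 8). Under standard complexity hypotheses, hardness persists for explicitly given measures (Theorem 9).
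4. We show that without quasiconvexity, the statistical rate itself rises to $\min\{\sqrt{KNT},N^{1/3}T^{2/3}\}$ (Theorem 10).

Several tools are borrowed. The episodes and the estimator come from Agrawal et al. (2019). Our planners use approximate Pareto sets (Papadimitriou and Yannakakis 2000), rounded dynamic programs (as in Désir, Goyal and Zhang 2022) and enumeration of linear objectives (as in Nikolova 2010). Lemma 6 is a weighted form of the entropy bound for convex functions (Bronshtein 1976). Our hard criteria elaborate on optimized certainty equivalents (Ben-Tal and Teboulle 2007). Hiding an extreme point of a convex body is a device from oracle lower bounds for norm maximization (Brieden et al. 2001).

## Assumptions

Let $X\sim F\in\mathcal D[0,1]$ and $\alpha\in(0,1]$, and put $\Psi_\alpha(X,z)=z-\mathbb E(z-X)_+/\alpha$. The mean of the lowest $\alpha$-fraction of $X$ is
$$\mathrm{CVaR}_\alpha(F)=1-\int_0^1\min\{F(x)/\alpha,1\}\,dx=\max_z\Psi_\alpha(X,z).\tag{1}$$
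For finitely supported $F$, the maximum is attained at an atom (Rockafellar and Uryasev 2002).

For $\eta\ge0$, write $G\preceq_\eta F$ if $\mathrm{CVaR}_\alpha(G)\le\mathrm{CVaR}_\alpha(F)+\eta$ for all $\alpha$.

**Assumption 1 (Tail Consistency).** *If $G\preceq_\eta F$, then $U(G)\le U(F)+\eta$.*

Every convex risk measure satisfies Assumption 1 (Proposition 12). The condition is essentially the consistency of Mao and Wang (2020). It implies that any two values of $U$ differ by at most $1$. The next assumption is used only where stated.

**Assumption 2 (Quasiconvexity).** *For all $\lambda\in[0,1]$, $U(\lambda F+(1-\lambda)G)\le\max\{U(F),U(G)\}$.*

**Lemma 3.** *If $G(x)\ge(1-\eta)F(x)$ for all $x\in[0,1)$, then $G\preceq_\eta F$.*

*Proof.* We have $\min\{G/\alpha,1\}\ge\min\{F/\alpha,1\}-\eta$. Apply (1). ∎

If $u\ge v$, then $F(S,u)\ge\frac{1+v(S)}{1+u(S)}F(S,v)$. So Assumption 1 gives
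$$U(F(S,u))-U(F(S,v))\le\frac{u(S)-v(S)}{1+u(S)}.\tag{2}$$
Hence the one-sided Lipschitz condition of Xi, Tao and Zhou holds automatically, with constant $1$.

| Criterion | Time to optimize within $\epsilon$ | Regret in time $Q\ge T^C$, up to constants |
|---|---|---|
| Assumption 1 | $N^Ce^{C\sqrt{\ln(1/\epsilon)/\epsilon}}$ | $\min\{\sqrt{KNT},N^{1/3}T^{2/3}\}\ln T+T\ln\ln Q/\ln^2Q$ |
| Assumptions 1 and 2 | $N^Ce^{C/\sqrt\epsilon}$ | $\sqrt{NT}\ln T+T/\ln^2Q$ |
| Spectral | $(N/\epsilon)^C$ | $\sqrt{NT}\ln T$ |

*Table 1: Summary of Upper Bounds*

## Algorithms

Given intervals $I_1,\dots,I_N\subseteq[0,1]$, a *plan* is a pair $(S,u)$ with $|S|\le K$ and $u_i\in I_i$. Its value is $U(F(S,u))$.

In each episode, our policy computes a nearly best plan for the current confidence intervals. A general risk measure can be very sensitive to the least profitable products of a heavy assortment, and each of these is rarely bought. The policy therefore removes just enough of them to offset the uncertainty in the others.

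Let $\iota=3\ln T$. Let $n_i$ be the number of past episodes that served product $i$, and let $\bar v_i$ be its average number of purchases in those episodes. Set $I_i=[0,1]$ if $n_i=0$, and otherwise
$$I_i=\Big\{x\in[0,1]:\big|\sqrt x-\sqrt{\min\{\bar v_i,1\}}\big|\le6\sqrt{\iota/n_i}\Big\}.$$
Let $w_i$ be the length of $I_i$.

> **Algorithm 1: $\mathtt{TrimmedUCB}(\epsilon,k)$**
>
> For episodes $\ell=1,2,\dots$, until time $T$:
>
> 1. Compute a plan $(S,u)$ whose value is within $\epsilon$ of the best.
> 2. If $1+u(S)<k$, set $S_\ell=S$. Otherwise, order $S$ by increasing profit, let $D$ be the shortest prefix with $u(D)\ge w(S\setminus D)$, and set $S_\ell=S\setminus D$.
> 3. Serve $S_\ell$ until a no-purchase occurs, then update the intervals.
>
> *Quasiconvex variant:* in step 1, replace each $I_i$ by its upper endpoint. In step 2, always set $S_\ell=S$.

The quasiconvex variant is essentially $\mathtt{RiskAwareUCB}$ of Xi, Tao and Zhou, with an approximate maximization step.

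**Theorem 4.** *Let $Q\ge T^C$ and let $U$ satisfy Assumption 1. For suitable $\epsilon$ and $k$, $\mathtt{TrimmedUCB}$ runs in time $Q$ and has*
$$\mathfrak R_T\le C\min\{\sqrt{KNT},\,N^{1/3}T^{2/3}\}\ln T+C\,\frac{T\ln\ln Q}{\ln^2Q}.$$
*If Assumption 2 also holds, the quasiconvex variant runs in time $Q$ and has*
$$\mathfrak R_T\le C\sqrt{NT}\ln T+C\,\frac{T}{\ln^2Q}.$$

The main work is to implement step 1.

**Theorem 5 (Planning).** *Let $0<\epsilon\le1/2$ and let $U$ satisfy Assumption 1.*

*(a) A plan within $\epsilon$ of the best can be found in time $N^C\exp\big(C\sqrt{\ln(1/\epsilon)/\epsilon}\big)$.*

*(b) If Assumption 2 holds and every $I_i$ is a single point, time $N^C\exp(C/\sqrt\epsilon)$ suffices.*

Both parts use the following lemma, proved in Appendix A.

**Lemma 6.** *Let $H$ be an integer with $1\le H\le\log_2(1/\epsilon)$. In time $\exp(C\sqrt{H/\epsilon})$ one can list a family $\mathcal G$ of continuous piecewise linear functions, each with $\mathrm{poly}(1/\epsilon)$ pieces, with the following property. For every convex $L:[2^{-H},1]\to[0,1]$ with slopes in $[0,1]$, some $g\in\mathcal G$ satisfies $|g(\alpha)-L(\alpha)|\le\epsilon\alpha$ for all $\alpha\in[2^{-H},1]$.*

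*Proof of Theorem 5(a).* It suffices to achieve error $10\epsilon$ when $\epsilon=2^{-H}\le1/8$.

*Rounding.* Round profits down to multiples of $\epsilon$, and weights down to multiples of $\epsilon/K$. The first change moves each CVaR by at most $\epsilon$. The second multiplies the numerator and denominator of $F(S,u;x)$ by factors in $[1-\epsilon,1]$, so by Lemma 3 it also moves each CVaR by at most $\epsilon$.

We will list rounded plans such that, for the distribution $F^*$ of any rounded plan, some listed plan has a distribution $F$ with $F^*\preceq_{6\epsilon}F$. We then lift each listed plan to an original plan that rounds to it, evaluate $U$, and return the best. The error is at most $2\epsilon+6\epsilon+2\epsilon$.

*A layered graph.* Order the products by increasing profit. A node $(i,n,s,y)$ records that, among the first $i$ products, we have chosen $n\le K$, with total weight $s$ and total weighted profit $y$. An arc either skips the next product or takes it with an allowed rounded weight. The graph has size $\mathrm{poly}(N/\epsilon)$, and its paths from $(0,0,0,0)$ to the last layer are the rounded plans.

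Fix the final weight $W$ and put $p=1/(1+W)$. For a plan of weight $W$, the function $L(\alpha)=\alpha\,\mathrm{CVaR}_\alpha$ is the integral of the quantile function. It is therefore convex with slopes in $[0,1]$. It vanishes on $[0,p]$, and afterwards it is the polygon through the points $(p(1+s),py)$ given by the nodes of the path. So each arc determines one segment of $L$.

For each $W$ and each $g\in\mathcal G$, delete the arcs whose segment falls below $g(\alpha)-\epsilon\alpha$ at some $\alpha\in[\epsilon,1]$. If a path of final weight $W$ remains, take one and call its distribution $F$. Let $q=\min\{x:F(x)\ge2\epsilon\}$. Let $F'$ be the distribution obtained by removing from this plan all products with profit below $q$. List both plans.

*Correctness.* Consider any rounded plan, with distribution $F^*$, weight $W$ and curve $L^*$. Choose $g$ for $L^*$ by Lemma 6. The path of this plan survives the deletions. So we find a plan of the same weight whose curve satisfies
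$$L(\alpha)\ge L^*(\alpha)-2\epsilon\alpha\qquad(\epsilon\le\alpha\le1).\tag{3}$$
If $p\ge\epsilon$, then $L^*$ vanishes on $[0,\epsilon]$, and $F^*\preceq_{2\epsilon}F$.

Suppose $p<\epsilon$. The removed products have total probability at most $2\epsilon$, so $F\ge(1-2\epsilon)F'$. By Lemma 3 and (3), $\mathrm{CVaR}_\alpha(F')\ge\mathrm{CVaR}_\alpha(F^*)-4\epsilon$ for $\alpha\ge\epsilon$.

For $\alpha<\epsilon$, convexity of $L^*$, inequality (3) and the bound $L(2\epsilon)\le(2\epsilon-p)q$ give
$$\mathrm{CVaR}_\alpha(F^*)\le\Big(1-\frac p\alpha\Big)_+\frac{L^*(2\epsilon)}{2\epsilon-p}\le\Big(1-\frac p\alpha\Big)_+(q+4\epsilon).$$
Under $F'$, the no-purchase probability is some $p'\le p/(1-2\epsilon)$, and every purchase earns at least $q$. Hence
$$\mathrm{CVaR}_\alpha(F')\ge q\Big(1-\frac{p'}\alpha\Big)_+\ge q\Big(1-\frac p\alpha\Big)_+-2\epsilon.$$
Thus $F^*\preceq_{6\epsilon}F'$. Each $g\in\mathcal G$ takes time $\mathrm{poly}(N/\epsilon)$, which gives the stated total. ∎

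*Proof of Theorem 5(b).* It suffices to achieve error $8\epsilon$ when $1/\epsilon\ge8$ is an integer. Round profits down to $\Gamma=\{0,\epsilon,\dots,1\}$. This lowers the optimum by at most $\epsilon$, and undoing it cannot lower any value. Let $u$ be the given weights, and let $F^*=F(S^\circ,u)$ be optimal after rounding. If $F^*$ is the point mass at $0$, every assortment is optimal, so assume it is not.

*A concave score.* The set $\mathcal C$ of distributions on $\Gamma$ with $U(F)<U(F^*)$ is convex. Consider the affine map
$$F\mapsto\big(\mathbb E_F\min\{X,z\}-\mathbb E_{F^*}\min\{X,z\}\big)_{z\in\Gamma\setminus\{0\}}.$$
By (1) and Assumption 1, the image of $\mathcal C$ misses the nonnegative orthant. Separating the two sets gives a nonzero vector $\lambda\ge0$ such that
$$f(x)=\sum_z\lambda_z\big(\min\{x,z\}-\mathbb E_{F^*}\min\{X,z\}\big)$$
satisfies, for all $F$ supported on $\Gamma$,
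$$\mathbb E_Ff>0\ \Longrightarrow\ U(F)\ge U(F^*).\tag{4}$$
The function $f$ is concave, nondecreasing, strictly increasing near $0$ and constant on $[1,\infty)$. Since $\mathbb E_{F^*}f=0$ and $0<F^*(0)<1$, we have $f(0)<0<f(1)$. Normalize so that $f(1)=1$. Let $x_1$ be the first grid point where $f$ is positive.

*Guessing the score.* For $t\in[0,2]$, put $\xi(t)=\min\{x\ge x_1:x+f(x)\ge t\}$. This function is convex, with values and slopes in $[0,1]$. Apply Lemma 6 with $H=1$ and accuracy $\epsilon/4$ to $\alpha\mapsto\xi(4\alpha-2)/4$. We obtain a fixed list of $\exp(C/\sqrt\epsilon)$ functions that contains some $\tilde\xi$ with $|\tilde\xi-\xi|\le\epsilon$. For grid points $x\ge x_1$, define
$$\tilde f(x)=\max\{t\in[0,2]:\tilde\xi(t)\le x+\epsilon\}-x.$$
The value $t=x+f(x)$ is admissible, and every admissible $t$ has $\xi(t)\le x+2\epsilon$. Therefore
$$f(x)\le\tilde f(x)\le f(x+2\epsilon)+2\epsilon\le\frac{f(x+4\epsilon)}{1-2\epsilon}.$$
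The last step uses concavity, in the form $f(x'+2\epsilon)\ge(1-2\epsilon)f(x')+2\epsilon f(x'+1)$.

The algorithm tries every pair $(x_1,\tilde\xi)$ for which $\tilde f$ is defined. Among products with $r_i\ge x_1$, it takes the $K$ with the largest $u_i\tilde f(r_i)$, or all of them if there are fewer. It returns the best assortment found.

For the correct pair, the chosen set $S$ satisfies
$$\sum_{i\in S}\frac{u_if(r_i+4\epsilon)}{1-2\epsilon}\ge\sum_{i\in S}u_i\tilde f(r_i)\ge\sum_{i\in S^\circ}u_if(r_i)=-f(0)>0.$$
Now divide the weights in $S$ by $1-3\epsilon$, and raise the profits in $S$ by $4\epsilon$, capping at $1$. The resulting distribution has $\mathbb Ef>0$, so its value is at least $U(F^*)$ by (4). The first change raises $U$ by at most $3\epsilon$ (Lemma 3), and the second by at most $4\epsilon$. Hence $U(F(S,u))\ge U(F^*)-7\epsilon$. ∎

The regret analysis needs a standard confidence bound, also proved in Appendix A.

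**Lemma 7.** *With probability at least $1-2/T$, in every episode and for every $i$,*
$$v_i\in I_i,\qquad w_i\le C\Big(\sqrt{\frac{v_i\iota}{n_i\vee1}}+\frac{\iota}{n_i\vee1}\Big).$$

*Proof of Theorem 4.* Using the counts at the start of episode $\ell$, define
$$\omega_\ell=\sum_{i\in S_\ell}\frac{\iota}{n_i\vee1},\qquad\rho_\ell=\frac{\omega_\ell}{1+v(S_\ell)}.$$
We always have $\sum_\ell\omega_\ell\le\iota N(2+\ln T)$. Given the past, the length $l_\ell$ of episode $\ell$ has mean at most $1+v(S_\ell)$. By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_\ell l_\ell\sqrt{\rho_\ell}\le\Big(T\,\mathbb E\sum_\ell l_\ell\rho_\ell\Big)^{1/2}\le C\sqrt{NT}\ln T.\tag{5}$$

Failure of the event in Lemma 7 contributes at most $2$ to the regret, so we work on that event. For every $A\subseteq S_\ell$, Cauchy–Schwarz gives
$$w(A)\le C\big(\sqrt{v(A)\omega_\ell}+\omega_\ell\big).\tag{6}$$
Since $(S^*,v)$ is a plan, each step of episode $\ell$ has regret at most $\epsilon+\Delta_\ell$, where
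$$\Delta_\ell=U(F(S,u))-U(F(S_\ell,v))\le1.$$
Take $k=\min\{K+2,(T/N)^{1/3}\}\ge1$.

*Case 1: $1+u(S)<k$.* Here $S_\ell=S$. Put $\eta=\max_{A\subseteq S}w(A)/(1+v(A))$. Comparing numerators and denominators gives $F(S,u)\ge(1-2\eta)F(S,v)$. By Lemma 3 and (6), $\Delta_\ell\le C\min\{1,\sqrt{\omega_\ell}\}$.

Also, $1+v(S)\le k+w(S)\le k+v(S)/2+C\omega_\ell$, so $1+v(S)\le2k+C\omega_\ell$. It follows that $(1+v(S))\min\{1,\omega_\ell\}\le Ck\omega_\ell$. Hence $\Delta_\ell\le C\sqrt{k\rho_\ell}$.

*Case 2: $1+u(S)\ge k$.* Fix $x\ge0$ and let $A=\{i\in S:r_i\le x\}$. If $A$ meets $S_\ell$, then $D\subseteq A$, and
$$u(A)\ge u(D)+v(A\cap S_\ell)-w(S_\ell)\ge v(A\cap S_\ell).$$
The inequality $u(A)\ge v(A\cap S_\ell)$ is trivial otherwise. Thus $u(S)\ge v(S_\ell)$, and
$$F(S,u)\ge\frac{1+v(S_\ell)}{1+u(S)}F(S_\ell,v).$$
Minimality of $D$ and the bounds $u_i,w_i\le1$ give $u(D)\le w(S_\ell)+2$. By Lemma 3,
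$$\Delta_\ell\le\frac{u(D)+w(S_\ell)}{1+u(S)}\le\frac2k+\frac{2w(S_\ell)}{1+v(S_\ell)}.$$
Together with (6) and $\Delta_\ell\le1$, this yields $\Delta_\ell\le2/k+C\sqrt{\rho_\ell}$.

Case 2 cannot occur if $k=K+2$. Otherwise $T/k=\sqrt{kNT}$. In either event, (5) gives
$$\mathfrak R_T\le\epsilon T+C\sqrt{kNT}\ln T.$$

*The quasiconvex variant.* Here $u\ge v$. Form a random subset $R$ of $S^*$ by keeping each $i$ with probability $v_i/u_i$. The measure $\delta_0+\sum_{i\in R}u_i\delta_{r_i}$ has expectation $\delta_0+\sum_{i\in S^*}v_i\delta_{r_i}$. So $F(S^*,v)$ is a mixture of the distributions $F(R,u)$, and Assumption 2 shows that the best plan has value at least $U(F(S^*,v))$. This is the Monotone Maximum lemma of Xi, Tao and Zhou. By (2) and (6), $\Delta_\ell\le C\sqrt{\rho_\ell}$. Hence $\mathfrak R_T\le\epsilon T+C\sqrt{NT}\ln T$.

*Running time.* Take $\epsilon=C\ln\ln Q/\ln^2Q$ in general, and $\epsilon=C/\ln^2Q$ in the quasiconvex case. If $\epsilon>1/2$, the bounds hold for any choice of plans. Otherwise the exponential factor in Theorem 5 is at most $\sqrt Q$. There are at most $T$ episodes, so the total time is at most $Q$. ∎

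## Lower Bounds

Both terms in Theorem 4 are necessary.

**Theorem 8.** *Let $Q\ge2$ and $C\ln Q\le K\le N/2$. For every randomized policy that makes at most $Q$ evaluations, there are profits, weights and a coherent risk measure, convex in the distribution, for which*
$$\mathfrak R_T\ge c\,T/\ln^2Q.$$
*This holds even if the policy knows the weights. Likewise, a planner that achieves error $\epsilon$ with probability $2/3$ needs $\exp(\Omega(1/\sqrt\epsilon))$ evaluations.*

The next theorem concerns ordinary randomized algorithms that receive $U$ as an explicit linear program. Randomized Gap-ETH (Dinur 2016; Manurangsi and Raghavendra 2017) is the following hypothesis. For some $\delta,\kappa>0$, no randomized $O(2^{\kappa M})$-time algorithm distinguishes satisfiable 3-CNF formulas with $M$ clauses from those in which every assignment violates at least $\delta M$ clauses.

**Theorem 9.** *Fix $a>0$, and consider explicitly given coherent risk measures that are convex in the distribution. Unless $\mathrm{NP}=\mathrm{RP}$, no policy with time polynomial in $T$ and the input size guarantees regret $\mathrm{poly}(N)T^{1-a}$. Under randomized Gap-ETH, no such policy guarantees regret $\mathrm{poly}(N)T^{1-a}+o(T/\ln^2T)$.*

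**Theorem 10.** *Let $2\le K\le N/4$. There is a convex risk measure, depending on $N,K,T$, for which every policy has worst-case regret at least $c\min\{\sqrt{KNT},N^{1/3}T^{2/3}\}$, regardless of its running time.*

Theorem 10 is proved in Appendix B. The other two rest on a way of encoding an arbitrary polytope in a coherent risk measure. Write $h_P(s)=\max_{p\in P}\langle s,p\rangle$ and $y_0=23/60$.

**Lemma 11 (Encoding).** *Let $1\le m<K\le N/2$ and $\tau\in[0,1]$. There are profits and weights, depending only on $m,K,N$, with the following property. Each nonempty polytope $P\subseteq[0,1]^{2m}$ defines a coherent risk measure $U_P$, convex in the distribution, such that:*

*(i) if $h_P(\mathbf 1_A)\le\tau m$ whenever $|A|\le m$, then every feasible assortment has value at most $y_0$;*

*(ii) if $\mathbf 1_B\in P$ for some $B$ with $|B|=m$, then some feasible assortment has value at least $y_0+(1-\tau)/(9000m^2)$.*

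*Proof.* Put $x_0=0$ and $x_i=\frac34+\frac{i-1}{8m}$ for $1\le i\le2m+1$, so that $x_{2m+1}=1$. Let
$$\psi(x)=\frac{7x-x^2}6,\qquad\theta=\frac{11}{20},\qquad\sigma=\frac1{600m^2},\qquad\nu_i=\frac1{10m(\psi(x_i)-\theta)}\quad(i\in[2m]).$$
Since $\psi(x_i)\in[3/4,1]$, we have $m\nu_i\in[2/9,1/2]$.

*The products.* Let $d=\lfloor(K-1)/m\rfloor\ge1$. For each $i\in[2m]$, group $i$ consists of $d$ products with profit $x_i$ and weight $\nu_i/d$. There are also $K-dm\in[1,m]$ *anchors*, each with profit $1$ and weight $1/(K-dm)$. This uses fewer than $2K$ products. Any others have weight $0$.

*The criterion.* For $(a,b,p)\in\mathbb R^{2+2m}$, set $q_0=q_{2m+1}=0$ and
$$q_i=\frac{\sigma\,(p_i-\tau(b-a))}{m\nu_i}\qquad(i\in[2m]).$$
Define
$$\Lambda(x;a,b,p)=\min_{0\le i\le2m+1}\big\{2(1-x_i)x-(1-x_i)^2a+x_i^2b+q_i\big\},$$
$$G(X;a,b,p)=\tfrac16\big[\Psi_{1/5}(X,a)+4\Psi_{4/5}(X,b)+\mathbb E\Lambda(X;a,b,p)\big].$$
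Let $U_P(X)$ be the supremum of $G(X;\cdot)$ over the convex cone
$$\mathcal K_P=\{(a,b,p):a\le b,\ p\in(b-a)P\}.$$

On this cone, $|q_i|\le(b-a)/(128m^2)$. Fix $\bar p\in P$ and set $p=(b-a)\bar p$. Then the coefficients of $a$ and $b$ in every term of the minimum lie in $[-1,1]$. So $\Lambda$ is $1$-Lipschitz in each of $a$ and $b$.

For $X=0$, we have $\Psi_{1/5}(0,a)\le-|a|$ and $4\Psi_{4/5}(0,b)\le-|b|$. The Lipschitz property then gives $U_P(0)=0$. The function $G$ is nondecreasing in $X$, and adding the same constant to $X,a,b$ adds that constant to $G$. Hence $U_P$ is monotone, translation-equivariant and finite.

Moreover, $G$ is jointly concave and positively homogeneous in $(X,a,b,p)$, so $U_P$ is coherent. Finally, $G$ is affine in the law of $X$, so $U_P$ is convex in that law.

*Values of assortments.* Suppose an assortment lacks an anchor. Add one, removing a non-anchor if the capacity requires it. Anchors have the largest profit and weight, so this does not increase $F$ anywhere, and it does not decrease $U_P$. It therefore suffices to consider assortments that contain all anchors.

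Let $s_i$ be the fraction of group $i$ included, so that $|s|=\sum_is_i\le m$. The total weight, including the no-purchase option, is $Z=2+\sum_is_i\nu_i\le5/2$. Thus the profit $X$ equals each of $0$ and $1$ with probability at least $2/5$. Computing slopes gives
$$\Psi_{1/5}(X,a)\le\Psi_{1/5}(X,0)-|a|,\qquad4\Psi_{4/5}(X,b)\le4\Psi_{4/5}(X,1)-|b-1|.$$
By the Lipschitz property, $(a,b)=(0,1)$ is optimal for every $\bar p$. At this point,
$$\Lambda(x)=2x-x^2+\min_i\{(x-x_i)^2+q_i\}.$$
Distinct points $x_i$ are at least $1/(8m)$ apart, so at $x=x_j$ the minimum equals $q_j$. Therefore
$$G=-\frac16+\mathbb E\psi(X)+\frac1{6Z}\sum_is_i\nu_iq_i.$$
The choice of $\nu_i$ gives
$$\mathbb E\psi(X)-\theta=\frac1Z\Big(1-2\theta+\frac{|s|}{10m}\Big)=-\frac{m-|s|}{10mZ}.$$
Since $y_0=\theta-1/6$, maximizing over $\bar p$ yields
$$U_P(X)-y_0=\frac1{mZ}\Big[\frac\sigma6\big(h_P(s)-\tau m\big)-\Big(\frac1{10}-\frac{\sigma\tau}6\Big)(m-|s|)\Big].$$
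The vector $s$ is a convex combination of indicators of sets of size at most $m$, which proves (i). For (ii), take $s=\mathbf 1_B$. The right side is then at least $\sigma(1-\tau)/15$. ∎

*Proof of Theorem 8.* Let $m$ be the smallest positive multiple of $4$ with $2m(Q+1)e^{-m/9}\le1/2$. Then $m=O(\ln Q)$, so $m<K$. Set $\tau=3/4$ and
$$P_0=\{p\in[0,1]^{2m}:p(A)\le3m/4\text{ whenever }|A|\le m\}.$$
Let $B$ be a uniformly random $m$-subset of $[2m]$, and put $P_B=\operatorname{conv}(P_0\cup\{\mathbf 1_B\})$. We claim that for every fixed distribution $F$,
$$\mathbb P\big(U_{P_B}(F)\ne U_{P_0}(F)\big)\le2me^{-m/9}.\tag{7}$$

For $X\sim F$, the function $G(X;\cdot)$ is finite and concave on $\mathbb R^{2+2m}$. Separate its strict hypograph from $\mathcal K_{P_0}\times\{U_{P_0}(F)\}$. The hyperplane is not vertical, because $G$ is finite everywhere. So there is an affine majorant of $G$ that is at most $U_{P_0}(F)$ on the cone. Its linear part $\lambda$ satisfies
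$$G\le U_{P_0}(F)+\lambda\ \text{ everywhere},\qquad\lambda\le0\ \text{ on }\mathcal K_{P_0}.$$
The cone contains the line $\{(a,a,0)\}$. Hence $\lambda=\langle y,p\rangle-\beta(b-a)$ for some vector $y$ and some $\beta\ge h_{P_0}(y)$. If $\langle y,\mathbf 1_B\rangle\le h_{P_0}(y)$, then $\lambda\le0$ on $\mathcal K_{P_B}$ as well, and $U_{P_B}(F)=U_{P_0}(F)$.

The vector $y$ does not depend on $B$. Relabel so that $y_1\ge\dots\ge y_{2m}$. Let $\bar p$ equal $1$ on the first $m/4$ coordinates and $2/3$ on the rest. Then $\bar p\in P_0$, and setting coordinates to zero keeps it in $P_0$. So $h_{P_0}(y)\ge\langle y_+,\bar p\rangle$.

The $j$th prefix sum of $\bar p$ is $\min\{j,\,m/12+2j/3\}$. By summation by parts, $\langle y_+,\mathbf 1_B\rangle\le\langle y_+,\bar p\rangle$ unless
$$|B\cap[j]|>\frac m{12}+\frac{2j}3$$
for some $j$. By Hoeffding's inequality for sampling without replacement, each such event has probability at most
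$$\exp\big(-2(j/6+m/12)^2/j\big)\le e^{-m/9}.$$
A union bound proves (7).

Now run the policy with criterion $U_{P_0}$. This run is independent of $B$. Fix $t$. By (7), with probability at least $1/2$, the two criteria agree on all of the run's queries and on $F(S_t,v)$. On this event, the run with $U_{P_B}$ and the same randomness is identical. By Lemma 11, its regret at time $t$ is at least $1/(36000m^2)$.

Summing over $t$ and averaging over $B$ proves the regret bound. Applying the same argument to a single output assortment proves the statement about planners. ∎

*Proof of Theorem 9.* Take a 3-CNF formula with $M$ clauses. Form a graph with one vertex for each occurrence of a literal. Join two occurrences if they share a clause or contradict each other. Add $M$ isolated vertices, so that there are $2m$ vertices with $m=2M$. The independence number is $M$ plus the largest number of simultaneously satisfiable clauses. Let
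$$P=\{p\in[0,1]^{2m}:p_i+p_j\le1\text{ for every edge }ij\}.$$

If the formula is satisfiable, $P$ contains the indicator of an $m$-set. Suppose instead that every assignment violates at least $g$ clauses, and let $|A|\le m$. A maximal matching inside $A$ leaves an independent set, so it has at least $(|A|-m+g)/2$ edges. Hence
$$h_P(\mathbf 1_A)\le|A|-\frac{|A|-m+g}2\le m-\frac g2.$$
Apply Lemma 11 with $\tau=1-g/(2m)$, $K=m+1$ and $N=2K$. The optimum is at most $y_0$ in the second case. In the satisfiable case it is at least $y_0+\gamma$, where $\gamma=g/(18000m^3)$.

On finitely supported distributions, $U_P$ is the value of a linear program of polynomial size. Simulate the policy, and accept if it ever serves an assortment of value above $y_0$. This never accepts in the second case. If $\mathfrak R_T\le\gamma T/4$, it accepts a satisfiable formula with probability at least $3/4$.

For the first claim, take $g=1$. A polynomial horizon then suffices. For the second, take $g=\delta M$ and $T=\lceil2^{\kappa'M}\rceil$ with a small constant $\kappa'>0$. Then $\gamma=\Omega(M^{-2})$, while the assumed regret is $o(T/M^2)$. The simulation takes time $O(2^{\kappa M})$, contradicting Gap-ETH. ∎

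## Examples of Risk Criteria

We first verify Assumption 1, and then give two families for which the computational term disappears.

### Convex Risk Measures

**Proposition 12.** *Every convex risk measure satisfies Assumption 1.*

*Proof.* On the bounded random variables of an atomless standard probability space, every such measure has the form
$$U(F)=\inf_\mu\Big\{\int\mathrm{CVaR}_\alpha(F)\,\mu(d\alpha)+\beta(\mu)\Big\}.$$
Here $\mu$ ranges over probability measures on $(0,1]$, and the penalty $\beta$ does not depend on $F$ (Kusuoka 2001; Jouini, Schachermayer and Touzi 2006; Föllmer and Schied 2016, Section 4.5). If $G\preceq_\eta F$, each term for $G$ exceeds the corresponding term for $F$ by at most $\eta$. ∎

### Spectral Risk Measures

A spectral measure is an average $U(F)=\int\mathrm{CVaR}_\alpha(F)\,\mu(d\alpha)$.

**Proposition 13.** *Every spectral measure admits regret $C\sqrt{NT}\ln T$ in time polynomial in $T$.*

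*Proof.* By (1), $U$ is convex in $F$, and $U(F)=\int_0^1g(1-F(x))\,dx$, where $g(p)$ is the value of the Bernoulli$(p)$ distribution. Use the layered graph from Theorem 5(a) with final weight $W$. Give the arc that adds weight $u_i$ to the current weight $s$ the length
$$r_i\Big[g\Big(\frac{W-s}{1+W}\Big)-g\Big(\frac{W-s-u_i}{1+W}\Big)\Big].$$
The length of a path equals the value of its rounded plan. Computing a longest path for each $W$ therefore plans within $4\epsilon$ in time $(N/\epsilon)^C$. Use this in the quasiconvex variant with $\epsilon=1/T$. ∎

### Mean-variance, Sharpe Ratio and Entropy Risk

Apart from VaR and CVaR, every criterion tabulated by Xi, Tao and Zhou is a Lipschitz function of at most two expectations.

**Proposition 14.** *Let $U(F)=f(\mathbb E_Fh_1,\mathbb E_Fh_2)$, where $h_1,h_2:[0,1]\to[0,1]$ are known and $f$ is $\gamma$-Lipschitz in the maximum norm on attainable pairs. Then regret $C\gamma\sqrt{NT}\ln T$ is attainable in time polynomial in $T$.*

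*Proof.* For $h\in\{h_1,h_2\}$,
$$\mathbb E_{F(S,v)}h-\mathbb E_{F(S,u)}h=\sum_{i\in S}\frac{v_i-u_i}{1+v(S)}\big(h(r_i)-\mathbb E_{F(S,u)}h\big).\tag{8}$$
Round weights to multiples of $\epsilon/K$, and the values $h_j(r_i)$ to multiples of $\epsilon$. Let the layered graph record both weighted sums. By (8), plans that reach the same final node differ in value by at most $4\gamma\epsilon$. So it suffices to evaluate one plan for each reachable final node.

Run Algorithm 1 with this planner, $\epsilon=1/T$ and $k=\infty$. By (6) and (8), $\Delta_\ell\le C\gamma\sqrt{\rho_\ell}$. Now apply (5). ∎

## Conclusion

Every convex risk measure can be learned in the MNL model. For the class as a whole, the main obstacle is computation. A budget of $Q$ steps leaves regret of order $T/\ln^2Q$, even where the statistical rate is $\sqrt{NT}$. Spectral and moment-based criteria avoid this cost.

Our bounds leave a factor $\ln T$ in the statistical term and, without quasiconvexity, a factor $\ln\ln Q$ in the computational term. The computational lower bound does not address capacities below $C\ln Q$ or above $N/2$.

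## Appendix A: Covering and Concentration

*Proof of Lemma 6.* Divide the domain into the blocks $[2^{-h},2^{1-h}]$ for $1\le h\le H$. At level $j\ge0$, split each block into $2^j$ equal intervals, and let $L_j$ interpolate $L$ linearly on them. Then $L_j\to L$ uniformly.

The difference $L_j-L_{j+1}$ consists of one nonnegative tent on each level-$j$ interval $I$. If $I$ lies in block $h$, write the height of its tent as $2^{-h}c_I$. This height is at most $|I|$ times the increase in slope inside $I$. The total increase in slope is at most $1$, so $\sum_Ic_I\le2^{-j}$ at level $j$.

Put $R=\sqrt{H/\epsilon}$ and $J=\lfloor\log_2(R/H)\rfloor$. Round each level-$j$ coefficient down to a multiple of
$$\delta_j=\frac\epsilon{24}\,2^{-|j-J|/4}.$$
Round the $H+1$ values that define $L_0$ to multiples of $\epsilon^2/2$. We have $\sum_j\delta_j\le\epsilon/2$, and $\alpha\ge2^{-h}\ge\epsilon$ in block $h$. So the total error at $\alpha$ is at most $\epsilon\alpha$.

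Level $j$ is described by $a_j=H2^j$ nonnegative integers with sum at most $b_j=\lfloor2^{-j}/\delta_j\rfloor$. Let $d=|j-J|$. The smaller of $a_j$ and $b_j$ is at most $CR2^{-3d/4}$, and the larger is at most $CR2^{5d/4}$. For $1\le a\le b$,
$$\ln\binom{a+b}a\le a\ln\big(e(1+b/a)\big)\le Ca^{3/4}b^{1/4}.$$
So the logarithm of the number of choices at level $j$ is at most $CR2^{-d/4}$. These bounds sum to $O(R)$. The choices for $L_0$ add $O(\ln^2(1/\epsilon))=O(R)$.

Finally, $b_j=0$ once $2^j$ exceeds a fixed polynomial in $1/\epsilon$. Listing all the integer vectors therefore produces the required family. ∎

*Proof of Lemma 7.* Suppose an episode serves $i$, and let it run to completion. Each choice that falls in $\{0,i\}$ equals $i$ with probability $v_i/(1+v_i)$. So the successive purchase counts $Y$ of product $i$ are independent geometric variables with mean $v_i$. For $|\lambda|\le1/4$,
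$$\ln\mathbb Ee^{\lambda(Y-v_i)}=-\ln\big(1-v_i(e^\lambda-1)\big)-\lambda v_i\le3v_i\lambda^2.$$
Put $s=\sqrt{\iota/n}$. By Chernoff's bound, the mean of the first $n$ counts satisfies
$$|\bar v_i-v_i|\le4s\sqrt{v_i}+8s^2$$
except with probability $2e^{-\iota}$. A union bound over $i\le N$ and $n\le T$ gives failure probability at most $2/T$.

Let $d=|\sqrt{\bar v_i}-\sqrt{v_i}|$. Since $|\bar v_i-v_i|\ge d\max\{d,\sqrt{v_i}\}$, the last display forces $d\le6s$. Truncating $\bar v_i$ at $1$ can only reduce $d$. Thus $v_i\in I_i$, and every $x\in I_i$ has $|\sqrt x-\sqrt{v_i}|\le12s$. This gives the bound on $w_i$. The case $n_i=0$ is trivial. ∎

## Appendix B: The Statistical Lower Bound

*Proof of Theorem 10.* Let $k=\min\{K,\lfloor(T/N)^{1/3}\rfloor\}$. It suffices to prove a bound of $c\sqrt{kNT}$. If $k<8$, take $U$ to be the mean and use the bound of Chen and Wang (2018). Assume from now on that $k\ge8$.

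*The instances.* There are $k-1$ anchors, each with profit $1$ and weight $1$. The other $M\ge3N/4\ge24$ products are *candidates*, with profit $1/2$. In the null instance, all candidates have weight $1/2$. In instance $j$, candidate $j$ instead has weight $1/2-\epsilon$, where
$$\epsilon=\tfrac1{40}\sqrt{kN/T}\le1/k.$$

Put $\phi(a)=(1+a/2)/(k+a)$. This function is increasing, and $\phi'\ge1/(4k)$ on $[0,1/2]$. Let $b=1-k\phi(1/2)/4\ge11/16$, and define
$$U=\min\{\mathrm{CVaR}_{1/k},\ \mathrm{CVaR}_{4/k}-b\}.$$
This is a convex risk measure, of the adjusted expected shortfall type (Burzoni, Munari and Wang 2022).

*Values of assortments.* Let $a$ be the total weight of the candidates in an assortment, and let $e=\mathbb E(1-X)$. Then $e\ge\phi(a)$, with equality when all anchors are present. By (1),
$$1-ke/4\le\mathrm{CVaR}_{4/k}\le\max\{1/2,\ 1-ke/4\}.\tag{9}$$

In instance $j$, serve the anchors together with candidate $j$. By (9), $\mathrm{CVaR}_{4/k}-b\ge\epsilon/16$. Taking $z=1/2$ in (1) gives $\mathrm{CVaR}_{1/k}\ge a/(2(k+a))\ge\epsilon/16$. So the optimum is at least $\epsilon/16$.

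An assortment with no candidate has no-purchase probability at least $1/k$, so $U\le0$. An assortment with a candidate other than $j$ has $a\ge1/2$, so $U\le0$ by (9). Let $T_j$ count the steps at which $j$ is the only candidate served. The regret in instance $j$ is then at least
$$\frac\epsilon{16}\,(T-\mathbb E_jT_j).\tag{10}$$

*Information is expensive.* In the null instance, the optimum is at least $0$. If an assortment sells a candidate with probability above $4/k$, then $e\ge2/k$, and (9) gives $U\le-3/16$.

We may assume that the null regret is at most $T/k$, since $T/k\ge\sqrt{kNT}$. The expected number of candidate purchases in the null instance is then at most
$$\frac{4T}k+\frac{16T}{3k}\le\frac{10T}k.$$
Let $Y_j$ count the purchases of $j$. Since $\sum_jT_j\le T$, Markov's inequality gives a candidate $j$ with both
$$\mathbb E_0Y_j\le\frac{30T}{kM}\le\frac{40T}{kN},\qquad\mathbb E_0T_j\le\frac{3T}M\le\frac T8.$$

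Consider a step at which $j$ has null purchase probability $\pi$. The Kullback–Leibler divergence from the null choice distribution to that of instance $j$ is
$$-\pi\ln(1-2\epsilon)+\ln(1-2\epsilon\pi)\le4\epsilon^2\pi.$$
By the chain rule, the divergence between the two histories is at most $4\epsilon^2\mathbb E_0Y_j\le1/10$. Pinsker's inequality gives $\mathbb E_jT_j\le T/8+T/4$. By (10), the regret in instance $j$ is at least $5\epsilon T/128\ge c\sqrt{kNT}$. ∎
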